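# Learning an Agent's Type with Menus: Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a principal needs to learn an agent's private type when she can offer him a menu of strategies in each round. Han, Albert and Xu (2024) showed that one round suffices for a finite set of types with non-parallel utility gradients. For general types with $n$ actions and precision $L$, they gave an $O(n^2L)$-round algorithm that relies on an oracle for inducing each action. They asked whether this bound can be lowered, and what can be done with menus of bounded size. We answer both questions.

With $k$-item menus, $\lceil\log_k|\Theta|\rceil$ rounds are optimal for a set $\Theta$ of non-parallel types. Given the oracle, non-parallelism can be dropped: every finite $\Theta$ can be learned in $O(n+\log|\Theta|)$ rounds. For types of precision $L$ on a $d$-dimensional strategy space, the optimal number of rounds is $\Theta(nL(1+d/\log k))$ whenever $L\ge4\log n+7$. In particular, it is $\Theta(nL)$ for unrestricted menus. Finally, we remove the oracle for contract design, security games and generic Stackelberg games. There $O(nL+1/\Delta)$ rounds suffice, where $\Delta$ is the inducibility gap, and neither term can be improved.

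## 1 Introduction

An employer who drafts a contract rarely knows what effort costs her worker, and a defender who schedules patrols rarely knows what each target is worth to an attacker. In such *principal-agent problems*, the principal (she) must infer the private type of the agent (he) from his behavior. Each observation costs a round of real interaction, so she wants to use few rounds.

Han, Albert and Xu (2024) showed that *menus* help. If the principal offers a small ball of strategies, the agent selects the point in the direction of his utility gradient. When all types have different gradient directions, this one choice identifies him.

Contract design illustrates what such a menu misses. Consider two workers with the same production technology but different costs of effort. For each action their gradients coincide, so they make the same choice from any ball on which they take the same action. The costs must be found by searching, and the same holds for the lengths of the gradients. Han et al. search the boundaries between all pairs of actions, starting from an oracle that tells the principal how to induce each action. This takes $O(n^2L)$ rounds. How many of these rounds are needed, how large must the menus be, and is the oracle necessary?

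We give the following answers.

1. Under a weaker condition than that of Han et al.'s single-round theorem, $k$-item menus learn the type in $\lceil\log_k|\Theta|\rceil$ rounds, and this is optimal (Theorem 1). Taking $k=|\Theta|$ recovers their theorem.
2. Our main result covers type sets in which gradients may be parallel in any pattern. Given the oracle, two-item menus learn every finite $\Theta$ in $O(n+\log|\Theta|)$ rounds (Theorem 2). The same algorithm lowers $O(n^2L)$ to $O(nL)$ with large menus, and it is optimal up to a constant factor for every menu size (Theorem 3).
3. If the agent's own actions have distinct gradient directions, the oracle can be replaced by $O(1/\Delta)$ further rounds (Theorem 4). This price is unavoidable (Proposition 1).

### 1.1 Related Work

The closest work is that of Han et al. (2024), whose model we use. We know of no later improvement to their bounds. Zuo (2026) uses menus to obtain optimal regret in dynamic pricing against a non-myopic buyer, where the private type is a single number.

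With one strategy per round, learning in Stackelberg games was studied by Letchford, Conitzer and Munagala (2009), who locate boundaries between best-response regions by searching along segments, as we also do. Peng et al. (2019) proved an exponential lower bound by hiding an action in a small region, and our Proposition 1 adapts that idea to menus. For $m$ leader actions, Bacchiocchi et al. (2024) learn an optimal commitment with constant probability from $\widetilde O(n^2(m^7L+\binom{m+n}{m}))$ best responses, without nondegeneracy assumptions. Wu et al. (2022) and Bergerault, Kone and Ramponi (2026) learn the utilities of boundedly rational followers, which is a different form of feedback. We take the inducibility gap from Gan et al. (2023).

We also borrow from searching and preference elicitation. Lemma 2 is the weighted search of Gilbert and Moore (1959). Chaining such searches so that their costs telescope is Fredman's (1976) method for sorting under partial information; see also Moran and Yehudayoff (2013). Lemma 1 is a discrete version of the fan partitions that Pallone, Frazier and Henderson (2017) use to design choice queries. Measuring utility by indifference against a fixed scale is classical (Keeney and Raiffa 1976). The new step in our main theorem is to show that $O(n)$ one-dimensional searches determine all of the agent's behavior.

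## 2 Preliminaries

The principal's strategy space $X\subseteq\mathbb R^d$ is closed and convex, with nonempty interior. The agent has actions $[n]=\{1,\dots,n\}$, where $n\ge2$, and an unknown type $\theta^*$ in a known set $\Theta$. Type $\theta$ values action $j$ under strategy $x$ at
$$V_j^\theta(x)=\langle v_j^\theta,x\rangle+c_j^\theta .$$
We assume $v_j^\theta\ne0$ and call $u_j^\theta=v_j^\theta/\|v_j^\theta\|$ the *direction* of action $j$. The proofs of Theorems 1 and 4 of Han et al. also divide by this norm. The function $f^\theta=\max_jV_j^\theta$ is convex, and the actions attaining $f^\theta(x)$ are the *best responses* at $x$. Logarithms are in base 2 unless marked otherwise.

**Rounds.** In each round the principal posts a *menu*, which is a nonempty compact set $M\subseteq X$. The agent answers with a pair $(x,j)\in M\times[n]$ that maximizes $V_j^{\theta^*}(x)$. A *$k$-item menu* has at most $k$ elements. Like Han et al., we count rounds only and do not limit the principal's computation or the precision of her strategies.

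Our algorithms are deterministic and work however the agent breaks ties. Our lower bounds hold even if he is known to choose the smallest optimal action, and then the lexicographically smallest optimal strategy for that action.

**Learning.** Two types are *equivalent* if they have the same optimal answers to every menu. For example, multiplying all utilities by a positive constant gives an equivalent type. No algorithm can separate equivalent types, so *learning the type* means finding a type equivalent to $\theta^*$. This determines all best-response regions, which is all the principal needs to know about the agent to optimize her strategy.

**Precision.** A type has *precision $L$* if all its coefficients lie in a known set of at most $2^L$ numbers. There are at most $2^{n(d+1)L}$ such types. Given $u_j^\theta$, the function $V_j^\theta$ is determined by $c_j^\theta$ and one nonzero coordinate of $v_j^\theta$, so it has at most $2^{2L}$ possibilities.

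**Generic points.** Consider finitely many types, none of which has two actions with the same utility function. A point is *generic* if it is interior to $X$ and none of these types gives two actions equal utility there. Generic points form an open dense subset of $X$. Since the types are finitely many, "sufficiently small" will always mean small enough for all of them at once.

The following problems fit the model.

**Stackelberg Games.** The leader mixes over $m$ actions, and the follower has payoff matrix $F$. We eliminate the last probability, so $d=m-1$, $v_{j,i}=F_{ij}-F_{mj}$ and $c_j=F_{mj}$. Payoffs of $L$ bits give precision $O(L)$.

**Stackelberg Security Games.** A strategy lists the coverage probabilities of the $n$ targets. The gradient $v_j$ is a negative multiple of the $j$-th coordinate vector.

**Contract Design Problems.** A strategy lists a payment for each outcome. The gradient $v_j$ is the outcome distribution of action $j$, and $-c_j$ is its cost.

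We will use the standard *counting bound*. Suppose that $N$ pairwise inequivalent types give at most $b$ different answers to any allowed menu. A deterministic $R$-round algorithm then sees at most $b^R$ transcripts, so it needs $R\ge\log_bN$. By averaging, a randomized algorithm that succeeds with probability at least $1/2$ needs $R\ge\log_b(N/2)$.

## 3 How Large Must a Menu Be?

We begin with type sets that can be separated locally.

**Assumption 1.** The set $\Theta$ is finite, and there is an open ball $B\subseteq X$ on which each type's set of best responses is constant. Moreover, $u_j^\theta\ne u_j^{\theta'}$ whenever two different types $\theta,\theta'$ share a best response $j$ on $B$.

A ball with constant best responses always exists, because it only has to avoid finitely many hyperplanes. Assumption 1 therefore follows from the condition of Han et al., which requires $v_j^\theta$ and $v_j^{\theta'}$ to be non-parallel for all $j$ and all $\theta\neq\theta'$.

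**Theorem 1.** *Let $k\ge2$ and $|\Theta|\ge2$. Under Assumption 1, the type can be learned in $\lceil\log_k|\Theta|\rceil$ rounds with $k$-item menus. For every $d\ge2$, $n$ and $|\Theta|$, some type set satisfying the condition of Han et al. requires this many rounds of every deterministic algorithm.*

The proof uses a balanced menu.

**Lemma 1.** *For any $N$ distinct unit vectors in $\mathbb R^d$, there are $p_1,\dots,p_k\in\mathbb R^d$ with the following property. For each of the unit vectors $u$, a unique index $i$ maximizes $\langle u,p_i\rangle$, and each index is the maximizer for at most $q=\lceil N/k\rceil$ of the vectors.*

*Proof.* A generic linear map to $\mathbb R^2$ sends the vectors to nonzero vectors with distinct directions, and a planar solution pulls back under its transpose. So let $d=2$, and add vectors until $N=kq$.

If $k=2$, rotate a line through the origin by the angle $\pi$. The number of vectors on its left goes from some $c$ to $2q-c$ in steps of at most one. Hence some line has $q$ vectors strictly on each side, and we take its two unit normals.

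Now let $k\ge3$. Choose a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ such that $\alpha(s+N)=\alpha(s)+2\pi$ and $\alpha(1),\dots,\alpha(N)$ are the angles of the vectors. For $0\le i<k$, let
$$C_i=\{s:\alpha(s+(i+1)q)-\alpha(s+iq)\ge\pi\}.$$
These sets are closed and are translates of one another. They are pairwise disjoint, since the $k\ge3$ differences are positive and sum to $2\pi$. As $\mathbb R$ is connected, the complement of their union is nonempty and open, so it contains a non-integer $s$.

The tangents to the unit circle at the angles $\alpha(s+iq)$ then bound a convex $k$-gon. Each vertex is the unique maximizer for the directions strictly between its two points of tangency, and each such arc contains exactly $q$ of the vectors. ∎

*Proof of Theorem 1.* On $B$, each $f^\theta$ is affine and so has a single direction. Apply Lemma 1 to the directions that are still possible. Post $\{a+\varepsilon p_i\}_i$, where $a$ is the center of $B$ and $\varepsilon$ is small. The answer reduces $N$ possible directions to at most $\lceil N/k\rceil$. After $\lceil\log_k|\Theta|\rceil\ge1$ rounds, the principal knows the direction and has seen a best response on $B$. By Assumption 1, these determine the type.

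For the lower bound, fix affine functions $W_j$ and set $V_j^\theta(x)=W_j(x)+\langle w^\theta,x\rangle$. For generic vectors $w^\theta$, the condition of Han et al. holds. All types have the same best responses, so the action in an answer is determined by the chosen item. The counting bound applies with $b=k$. ∎

## 4 How Many Rounds Do Arbitrary Types Require?

Assumption 1 can fail when types differ only in their costs, and it fails for the set of all types of precision $L$. We now drop it and use the oracle from Theorem 4 of Han et al.

**Assumption 2 (Action-informed oracle).** For each action $j$, the principal is given a strategy $a_j$ at which $j$ is the agent's unique best response. We call $a_j$ the *anchor* of $j$.

Let $\kappa$ be the largest number of types in $\Theta$ that have the same list of directions $(u_1,\dots,u_n)$. We always have $\kappa\le|\Theta|$, and the non-parallel condition forces $\kappa=1$.

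**Theorem 2.** *Under Assumption 2, for every finite $\Theta$ and every $k\ge2$, the type can be learned with $k$-item menus in at most*
$$21n+\log_k|\Theta|+\log\kappa$$
*rounds. In particular, a type of precision $L$ can be learned in at most*
$$21n+2nL+\frac{n(d+1)L}{\log k}$$
*rounds. This is $O(nL)$ when $k\ge2^d$ or menus are unrestricted.*

### 4.1 Three One-Dimensional Searches

The principal maintains a set $T$ of *candidates* that contains $\theta^*$. After each round, she deletes the candidates for which the observed answer is not optimal.

**Lemma 2 (Gilbert and Moore 1959).** *Let $\tau:T\to\mathbb R$ and $b\ge2$. Suppose that, for any set of at most $b-1$ cut points in $(\min\tau,\max\tau)\setminus\tau(T)$, one round reveals on which side of each cut point $\tau(\theta^*)$ lies. Then there is a search after which $\tau$ is constant on the candidates. If the search ends, or is abandoned, in its $r$-th round with candidate set $T'$, then*
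$$r\le2+\log_b(|T|/|T'|).$$

*Proof.* Arrange the distinct values of $\tau$ in increasing order along $[0,1)$. Give each value an interval whose length is the fraction of $T$ taking that value, and mark the midpoints of these intervals.

Maintain an interval $J$ that contains the midpoint belonging to $\tau(\theta^*)$, starting with $J=[0,1)$. While $J$ contains at least two midpoints, split it into $b$ equal half-open parts and find the correct part. This takes at most one round.

Just before the $r$-th round, $J$ has length at most $b^{1-r}$ and contains at least two midpoints. The intervals of these midpoints have total length at most twice the distance between the outermost two. Hence $|T'|/|T|\le2b^{1-r}\le b^{2-r}$. ∎

The logarithmic terms telescope over consecutive searches. We call the remaining additive cost the *overhead*.

**Lemma 3.** *In each search below, the stated condition must hold for every candidate. The search returns a value that is common to all remaining candidates.*

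- *$\mathrm{Direction}(j,a)$. Suppose $j$ is the unique best response at the interior point $a$. The search returns $u_j^\theta$ using $k$-item menus in at most $3+\log_k(|T|/|T'|)$ rounds. With unrestricted menus, it takes one round.*
- *$\mathrm{Exit}(x,y)$. Suppose $j$ is the unique best response at $x$. The search returns the last point of the segment $[x,y]$ at which $j$ is a best response.*
- *$\mathrm{Match}(x,y;z)$. Suppose $f^\theta(x)<f^\theta(z)<f^\theta(y)$. The search returns the unique point of $[x,y]$ at which $f^\theta$ equals $f^\theta(z)$.*

*The last two searches use two-item menus and satisfy the bound of Lemma 2 with $b=2$.*

*Proof.* For Direction, choose a vector $e$ that is orthogonal to no candidate's $u_j^\theta$. For small $\varepsilon$, the menu $\{a,a+\varepsilon e\}$ reveals the sign of $\langle e,u_j^\theta\rangle$. We may assume it is positive, replacing $e$ by $-e$ if needed. Now choose $e'$ such that
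$$\tau(\theta)=\langle e',u_j^\theta\rangle/\langle e,u_j^\theta\rangle$$
takes different values on different remaining directions. Given cut points $\xi_1<\dots<\xi_h$ with $h<k$, post the items
$$x_i=a+\varepsilon\bigl(ie'-(\xi_1+\dots+\xi_i)e\bigr),\qquad 0\le i\le h.$$
For small $\varepsilon$, the difference $f^\theta(x_i)-f^\theta(x_{i-1})$ has the sign of $\tau(\theta)-\xi_i$. The chosen item therefore locates $\tau(\theta^*)$ among the cut points, and Lemma 2 applies with $b=k$. With unrestricted menus, post $\{a+\varepsilon u_j^\theta:\theta\in T\}$ instead.

For Exit and Match, write the required point as $x+\tau(\theta)(y-x)$. In Exit, linearity shows that $j$ is the unique best response before this point and is not a best response after it. Posting the single strategy $x+\xi(y-x)$ thus compares $\xi$ with $\tau(\theta^*)$. In Match, convexity shows that $f^\theta$ is below $f^\theta(z)$ before the point and above it afterwards. The menu $\{x+\xi(y-x),z\}$ makes the comparison. ∎

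### 4.2 The Algorithm

The algorithm builds one segment along which the agent's utility increases, which we call the *ruler*. It then measures every action against the ruler.

> **Algorithm 1: Learning-Via-Ruler**
>
> 1. Learn the direction of every action.
> 2. Build a ruler whose range of utilities covers all anchors, and find its breakpoints.
> 3. Match two points of each action's region to the ruler.
> 4. While Lemma 5 applies, use it to learn the ratio of slopes at one more breakpoint.
> 5. Return any remaining candidate.

Initially, $T$ consists of the types consistent with the oracle. In each of them, different actions have different utility functions. We may therefore move the anchors slightly and assume that they are generic.

**Step 1.** Run $\mathrm{Direction}(j,a_j)$ for every $j$. The overhead is $3n$. All candidates now share the directions $u_j$, so $|T|\le\kappa$.

**Step 2.** Using $2(n-1)$ two-item menus, find an anchor $a_i$ of least utility and an anchor $a_l$ of greatest utility. For small $\varepsilon$, the points $x^-=a_i-\varepsilon u_i$ and $x^+=a_l+\varepsilon u_l$ are generic and have best responses $i$ and $l$. For every candidate and every $j$,
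$$f^\theta(x^-)<f^\theta(a_j)<f^\theta(x^+).$$
Since $x^-$ is generic, any two actions tie at no more than one point of $[x^-,x^+]$.

Walk along this segment, starting at $x^-$. While the current action is not $l$, use Exit toward $x^+$ to find the end $y$ of its piece. Then post a point $y'$ just beyond $y$, so close that each candidate has a single best response throughout $(y,y']$. This reveals the next action, and the walk continues from $y'$. Best-response regions are convex, so each action has at most one piece. The overhead of the walk is at most $3(n-1)$.

All candidates now have the same pieces with the same actions. On the piece of action $j$, the slope of $f^\theta$ has the sign of $\langle u_j,x^+-x^-\rangle$, which does not depend on $\theta$. By convexity, the pieces of positive slope form a final subsegment, which begins at a minimizer of $f^\theta$ on $[x^-,x^+]$. This subsegment is the ruler. Parametrize it affinely by $\rho:[0,1]\to X$, and let $\Phi^\theta=f^\theta\circ\rho$. Each $\Phi^\theta$ is strictly increasing and piecewise affine, and
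$$\Phi^\theta(0)<f^\theta(a_j)<\Phi^\theta(1)\quad\text{for all }j.$$

If $f^\theta(x)$ lies strictly within this range, the *position* of $x$ is the number $s$ with $\Phi^\theta(s)=f^\theta(x)$. To *read* $x$ is to run $\mathrm{Match}(\rho(0),\rho(1);x)$. Afterwards all candidates give $x$ the same position.

**Step 3.** If action $j$ has a piece on the ruler, replace $a_j$ by the midpoint of that piece. Otherwise, read $a_j$ and obtain its position $s$. Choose $\varepsilon$ so small that, for every candidate, $j$ is the unique best response at the interior point $a_j+\varepsilon u_j$, and this point's position is interior to the piece immediately to the right of $s$. Read this point and make it the new anchor. The total overhead is at most $4n$.

Every anchor now has a common position, which is interior to a piece. Take two candidates $\theta,\theta'$ and define
$$\varphi=\Phi^\theta\circ(\Phi^{\theta'})^{-1}.$$
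This map is affine over each piece. Since the two candidates share $u_j$, we have $V_j^\theta=\psi_j\circ V_j^{\theta'}$ for an increasing affine map $\psi_j$. Moreover,
$$\psi_j\text{ agrees with }\varphi\text{ over the piece containing the position of }a_j. \tag{1}$$
For an action on the ruler, this is immediate. For any other action, the two readings show that the two affine maps agree at two points.

**Step 4.** Call a breakpoint of the ruler *unresolved* if the ratio of the right slope to the left slope of $\Phi^\theta$ there is not the same for all candidates. Some of these ratios may have no effect on the agent's behavior, and then they cannot be learned. The next two lemmas show that the principal can either resolve a breakpoint or safely stop.

Let $s_1<\dots<s_{p-1}$ be the currently unresolved breakpoints, and set $s_0=0$ and $s_p=1$. Call $(s_{i-1},s_i)$ the $i$-th *band*. Let $B_i$ be the set of actions whose anchors have positions in this band. It is nonempty, since it contains the actions on that part of the ruler. Define
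$$t_i^\theta=\Phi^\theta(s_i),\qquad g_i^\theta=\max_{j\in B_i}V_j^\theta .$$
For any two candidates, $\varphi$ does not change slope at a resolved breakpoint. It therefore agrees with a single increasing affine map $\varphi_i$ on $[t_{i-1}^{\theta'},t_i^{\theta'}]$. By (1),
$$V_j^\theta=\varphi_i\circ V_j^{\theta'}\qquad\text{for all }j\in B_i. \tag{2}$$
It follows that, for $1\le i<p$, the sets
$$P_i^-=\{x\in X:g_i^\theta(x)\le t_i^\theta\},\qquad P_i^+=\{x\in X:g_{i+1}^\theta(x)\le t_i^\theta\}$$
do not depend on the candidate $\theta$. The principal knows them without playing any round.

**Lemma 4.** *If $P_i^-=P_i^+$ for all $1\le i<p$, then all candidates are equivalent.*

*Proof.* Fix a candidate and omit its superscript. Suppose that $j\in B_i$ is a best response at $x$. We claim that $f(x)\le t_i$ if $i<p$, and that $f(x)\ge t_{i-1}$ if $i>1$.

Action $j$ is the unique best response at every point of $[a_j,x)$. If $i<p$ and $f(x)>t_i$, then some $y$ strictly between $a_j$ and $x$ satisfies $V_j(y)=t_i>g_{i+1}(y)$. Moving slightly from $y$ toward $x$ gives a point of $P_i^+\setminus P_i^-$, a contradiction. Similarly, if $i>1$ and $f(x)<t_{i-1}$, then some such $y$ satisfies $V_j(y)=t_{i-1}>g_{i-1}(y)$. Moving slightly toward $a_j$ gives a point of $P_{i-1}^-\setminus P_{i-1}^+$. This proves the claim.

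Now take two candidates $\theta,\theta'$. Extend $\varphi$ to an increasing bijection of $\mathbb R$, using $\varphi_1$ on the left and $\varphi_p$ on the right. If $j\in B_i$ is a best response of $\theta'$ at $x$, then (2) and the claim give
$$f^\theta(x)\ge V_j^\theta(x)=\varphi_i(f^{\theta'}(x))=\varphi(f^{\theta'}(x)).$$
Exchanging the two candidates gives $f^{\theta'}\ge\varphi^{-1}\circ f^\theta$. Hence $f^\theta=\varphi\circ f^{\theta'}$, and $j$ is also a best response of $\theta$ at $x$. By symmetry, the two types have the same best responses everywhere. They also rank strategies in the same way, so they have the same optimal answers to every menu. ∎

**Lemma 5.** *If $P_i^-\ne P_i^+$ for some $i$, then the principal can resolve one more breakpoint with overhead at most $9$.*

*Proof.* Choose a point $x$ that lies in exactly one of the two sets. Every candidate satisfies $f^\theta(\rho(0))<t_i^\theta<f^\theta(x)$. Run $\mathrm{Match}(\rho(0),x;\rho(s_i))$. It returns a point $y$ strictly between $\rho(0)$ and $x$ with $f^\theta(y)=t_i^\theta$. There are two cases.

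- If $x\in P_i^+$, convexity gives $g_{i+1}^\theta(y)<t_i^\theta$. Thus no action of $B_{i+1}$ is a best response near $y$. Points just beyond $y$ have positions in band $i+1$.
- If $x\in P_i^-$, convexity gives $g_i^\theta(y)<t_i^\theta$. Thus no action of $B_i$ is a best response near $y$. Points just before $y$ have positions in band $i$.

These conditions are open. In either case, the principal can therefore choose a generic point $z$ and an index $i'$ such that, for every candidate, $z$ has its position in band $i'$ and its best response outside $B_{i'}$. She posts $z$ and observes an action $\ell$.

For all remaining candidates, $\ell$ is the unique best response at both $z$ and $a_\ell$, and hence on the whole segment between them. The positions of these two points lie in different known bands, so a known unresolved breakpoint $s_h$ lies strictly between the positions. One Match along the segment, oriented from the lower band to the higher and taken against $\rho(s_h)$, finds a point $w$ of position $s_h$.

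Finally, read $w+\varepsilon u_\ell$ and $w-\varepsilon u_\ell$. Take $\varepsilon$ so small that $\ell$ remains the unique best response and the positions $s^+$ and $s^-$ lie in the two pieces adjacent to $s_h$. Every remaining candidate then satisfies
$$\Phi^\theta(s^+)-\Phi^\theta(s_h)=\varepsilon\|v_\ell^\theta\|=\Phi^\theta(s_h)-\Phi^\theta(s^-).$$
Its ratio of slopes at $s_h$ is therefore $(s_h-s^-)/(s^+-s_h)$, so $s_h$ is resolved. We used four searches and one further round. ∎

*Proof of Theorem 2.* The ruler has at most $n-1$ breakpoints, and a resolved breakpoint stays resolved as $T$ shrinks. After each use of Lemma 5, the principal recomputes the bands. After at most $n-1$ uses, Lemma 4 applies, so the output is correct.

The four steps have total overhead at most $3n+5n+4n+9n=21n$. The logarithmic terms of Step 1 telescope to at most $\log_k|\Theta|$. Those of the later steps telescope to at most $\log\kappa$. For precision $L$, substitute $|\Theta|\le2^{n(d+1)L}$ and $\kappa\le2^{2nL}$. ∎

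The set $\Theta$ may also be infinite, provided $\kappa$ is finite and each anchor comes with a ball on which its action remains the unique best response. The $n$ ball menus of Han et al. then replace Step 1 and leave at most $\kappa$ candidates.

### 4.3 A Matching Lower Bound

An answer from an infinite menu is a real vector, so counting alone gives no lower bound. We construct games in which every menu involves at most two actions.

**Theorem 3.** *Let $n\ge2$, $d\ge1$ and $L\ge4\log n+7$. Consider Stackelberg games of precision $L$ under Assumption 2, and algorithms that learn the type with probability at least $1/2$.*

1. *With unrestricted menus, at least $(n-1)\lfloor L/2\rfloor-1$ rounds are necessary.*
2. *With $k$-item menus, $\Omega(ndL/\log k)$ rounds are necessary.*
3. *Some set of only $n$ types requires at least $n/4-1/2$ rounds, even with unrestricted menus.*

*Hence the optimal number of rounds with $k$-item menus is $\Theta(nL(1+d/\log k))$.*

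*Proof.* Here $X=\{x\ge0:\sum_ix_i\le1\}$. Let $Q=2^{\lfloor L/2\rfloor}$, and consider the types
$$V_j(x)=W_j(x_1)+\gamma_j+\sum_{i=2}^d\eta_{j,i}x_i,\qquad W_j(h)=4Qnjh-2Qj(j-1),$$
where $\gamma_j,\eta_{j,i}\in\{0,\dots,Q-1\}$. All coefficients are integers of absolute value at most $4n^2Q$. Since $8n^2Q+1\le2^L$, these types have precision $L$. They satisfy
$$W_{j+1}(h)-W_j(h)=4Q(nh-j),\qquad 0\le V_j(x)-W_j(x_1)<2Q. \tag{3}$$
By (3), any point with $x_1=(j-\frac12)/n$ is an anchor of $j$ for all of these types. The oracle can therefore give the same anchors for all of them.

Fix a menu $M$ and let $h=\max_{x\in M}x_1$. Since $W_j$ is increasing, $\max_MV_j$ lies in $[W_j(h),W_j(h)+2Q)$. Comparing an optimal action $j$ with its neighbors by (3), and using $0\le h\le1$ when $j\in\{1,n\}$, gives
$$nh-\tfrac12<j<nh+\tfrac32. \tag{4}$$
So the menu alone confines the agent to at most two actions.

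Equivalent types in this family have the same directions, as small balls near the anchors show. The first coordinate of each $v_j$ is fixed, so they have the same $\eta$. They also switch from $j$ to $j+1$ at the same point of the first axis, so they have the same differences $\gamma_{j+1}-\gamma_j$.

For part 1, fix $\gamma_1=0$ and all $\eta_{j,i}=1$. This leaves $Q^{n-1}$ inequivalent types with identical gradients. The chosen strategy is determined by the menu and the chosen action, so the counting bound applies with $b=2$.

For part 2, fix only $\gamma_1=0$. This leaves $Q^{nd-1}$ inequivalent types, and the counting bound applies with $b=2k$.

For part 3, fix all $\eta_{j,i}=1$ and let $\gamma$ range over the $n$ coordinate vectors. Run a deterministic $R$-round algorithm against $\gamma=0$. By (4), its menus involve at most $2R$ actions. Every type whose nonzero $\gamma_j$ belongs to none of these actions produces the same transcript. The algorithm is therefore correct on at most $2R+1$ of the $n$ types. Averaging over its randomness gives $2R+1\ge n/2$. ∎

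## 5 When Can the Oracle Be Dropped?

In this section $X$ is bounded, menus are unrestricted, and the principal has no anchors. Following Gan et al. (2023), we define the *inducibility gap* of a type, normalized by its range of utilities, as
$$\Delta=\frac{\min_j\max_{x\in X}\bigl(V_j(x)-\max_{l\ne j}V_l(x)\bigr)}{\max_{j,x}V_j(x)-\min_{j,x}V_j(x)} .$$
Anchors exist exactly when $\Delta>0$.

**Assumption 3.** The agent's type has $\Delta>0$, and its $n$ actions have pairwise distinct directions.

The second condition compares the actions of a single type, and it places no restriction on how different types relate to one another. It always holds in security games. In contract design it follows from $\Delta>0$: two actions with the same direction have the same outcome distribution, so one of them is never the unique best response. In Stackelberg games with $m\ge3$, it holds for generic payoffs.

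**Theorem 4.** *Suppose the agent's type has precision $L$ and satisfies Assumption 3. Without an oracle and without knowing $\Delta$, the principal can recover $V_1,\dots,V_n$, up to one common increasing affine map, in at most*
$$23n+4nL+4/\Delta$$
*rounds.*

*Proof.* The idea is to offer all strategies at which the known actions give utility at most $t$. If an unknown action gives more than $t$ anywhere in this menu, the agent must reveal an unknown action.

Let $\Theta$ consist of all types of precision $L$ that satisfy Assumption 3. Generic points are taken with respect to $\Theta$.

**Probes.** To *probe* a menu $M$, the principal posts it and observes the chosen strategy $x$. She then posts a generic point $z$ so close to $x$ that, for every type in $\Theta$, the best response at $z$ is also a best response at $x$. Let $\ell$ be the action she observes at $z$. The probe takes two rounds and returns $(x,\ell)$, which is an optimal answer to $M$.

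Let $D$ be the set of actions that probes have returned so far. When a probe returns an action $\ell\notin D$, we say that $\ell$ is *discovered*. The principal then abandons her current step, sets $a_\ell=z$, and learns $u_\ell$ in one round by Lemma 3.

**Candidates.** The candidates are now restrictions $(V_j^\theta)_{j\in D}$ of types in $\Theta$. At a discovery, the principal extends each candidate in all ways that agree with the new direction. She keeps the extensions for which every $j\in D$ is the unique best response within $D$ at $a_j$. This multiplies $|T|$ by at most $2^{2L}$.

A probe that discovers nothing returns an optimal answer for the true restricted type. So Exit and Match can be run on $T$, with probes in place of rounds and with $D$ as the action set.

**Normalization.** The first probe uses the menu $X$. It discovers an action $j_1$ with $\max_XV_{j_1}=\max_Xf$. Let $W_1,\dots,W_n$ be the true utilities after the increasing affine change that gives $W_{j_1}$ the range $[0,1]$ on $X$. Then $W_j\le1$ for all $j$. The range of $V_{j_1}$ is at most the denominator in the definition of $\Delta$. Hence, in these units, every action beats all others by at least $\Delta$ somewhere.

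The principal maintains a set $S\subseteq D$ of actions whose normalized utility is the same for all candidates, and hence known. Initially $S=\{j_1\}$, since $W_{j_1}$ is determined by $u_{j_1}$. Until $S=[n]$, she performs whichever of the following two steps applies.

**Calibration step ($S\ne D$).** Choose $\ell'\in D\setminus S$, and let $j$ be the best action of $S$ at $a_{\ell'}$. It is unique because $a_{\ell'}$ is generic.

Choose an interior point $b$ near $a_{\ell'}$ at which $\ell'$ is still the unique best response and $j$ is still the unique best action of $S$. We also require that, for every candidate, the segment $[a_j,b]$ avoids the intersection of any two distinct hyperplanes of the form $\{V_j=V_l\}$ with $l\in D\setminus\{j\}$. These intersections have codimension at least two and do not contain $a_j$, so the requirement excludes only finitely many hyperplanes of choices for $b$.

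Action $j$ strictly beats the other actions of $S$ at both ends of the segment, and hence along all of it. Run $\mathrm{Exit}(a_j,b)$ to obtain a point $y$ strictly between the ends. Probe a point just beyond $y$, as in Step 2 of Algorithm 1. Unless an action is discovered, this returns the next best response along the segment, which is some $\ell\in D\setminus S$.

For every remaining candidate, $V_j(y)=V_\ell(y)=f(y)$. By the choice of $b$, any other best response $l$ at $y$ ties with $j$ on the same hyperplane as $\ell$ does. Thus $V_l-V_j=\mu(V_\ell-V_j)$ for some number $\mu$. Since $j$ is best just before $y$ and $\ell$ is best just after it, $0\le\mu\le1$. It follows that $f=\max(V_j,V_\ell)$ near $y$.

Let $w=u_j-u_\ell$ and $\lambda=1-\langle u_j,u_\ell\rangle$. By Assumption 3, $\lambda>0$. For small $s>0$,
$$f(y+sw)=f(y)+s\lambda\|v_j\|,\qquad f(y-sw)=f(y)+s\lambda\|v_\ell\|.$$
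Choose a small $\varepsilon$ and then a much smaller $\varepsilon'$. The search $\mathrm{Match}(y,y-\varepsilon w;y+\varepsilon'w)$ returns a point $y-sw$ with $s\|v_\ell\|=\varepsilon'\|v_j\|$. Therefore
$$W_\ell(x)=W_j(y)+\frac{\varepsilon'}{s}\,\|\nabla W_j\|\,\langle u_\ell,x-y\rangle$$
for every remaining candidate, and the principal adds $\ell$ to $S$.

**Level step ($S=D$).** Let $t$ be the first number in the dyadic sequence $0,\frac12,\frac14,\frac34,\frac18,\dots$ that has not yet been *cleared*. Probe the menu
$$M_t=\{x\in X:W_j(x)\le t\text{ for all }j\in S\}.$$
If this set is empty, or if the probe discovers nothing, declare $t$ cleared. In either case, no action gives normalized utility above $t$ on $M_t$.

Let $\ell$ be an action that is still undiscovered. Choose a point $x$ at which it beats all other actions by at least $\Delta$, and let $h=W_\ell(x)$. Then $h\le1$ and $h-\Delta\ge W_{j_1}(x)\ge0$. For every $t\in[h-\Delta,h)$, we have $x\in M_t$ and $W_\ell(x)>t$, so $t$ cannot have been cleared. This interval contains a multiple of $2^{-r}$, where $r=\lceil\log(1/\Delta)\rceil$, and that multiple is among the first $2^r\le2/\Delta$ terms of the sequence. Hence at most $2/\Delta$ levels are ever cleared.

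**Counting rounds.** There are $n-1$ completed calibration steps and at most $n-1$ abandoned ones. By Lemma 2, each uses at most $5+\log(|T|/|T'|)$ probes, where $T'$ is taken before any extension. The quantity $\log|T|$ starts at zero, is never negative, and increases by at most $2nL$ in total. So the logarithmic terms sum to at most $2nL$.

The first probe and the level steps use at most $n+2/\Delta$ probes. Altogether there are at most $11n+2nL+2/\Delta$ probes, each of two rounds, and $n$ further rounds for the directions. ∎

**Corollary 1.** *In security games, and in contract design with bounded payments, every type of precision $L$ with $\Delta>0$ can be learned in $O(nL+1/\Delta)$ rounds without an oracle.*

### 5.1 Hidden Actions in Stackelberg Games

Table 1 collects our results as they apply to Stackelberg games.

| Setting | Han et al. (2024) | This paper |
|---|---|---|
| Non-parallel types | One round with a ball menu | $\lceil\log_k\lvert\Theta\rvert\rceil$ with $k$ items |
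| Any finite $\Theta$, oracle | – | $O(n+\log\lvert\Theta\rvert)$ with two items |
| Precision $L$, oracle | $O(n^2L)$ | $\Theta(nL)$ |
| Precision $L$, oracle, $k$ items | Open | $\Theta(nL(1+d/\log k))$ |
| Precision $L$, Assumption 3, no oracle | – | $O(nL+1/\Delta)$ |

*Table 1: Rounds needed to learn the follower's type. The lower bounds for precision $L$ assume $L\ge4\log n+7$.*

The term $nL$ in Theorem 4 is necessary. For $d\ge2$, the types in part 1 of Theorem 3 have distinct directions. Their margins at the anchors exceed $Q$ and their utility ranges are at most $7n^2Q$, so they have $\Delta\ge1/(7n^2)$.

The next proposition shows that the term $1/\Delta$ is also necessary. Han et al. solved the hard instance of Peng et al. (2019) with a single menu. Adding a common linear term to all of the follower's utilities can place the hidden regions at different utility levels, and then no menu can inspect two of them at once.

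**Proposition 1.** *There are families of Stackelberg games satisfying Assumption 3 with the following properties. The lower bounds apply to algorithms that have no oracle and succeed with probability at least $1/2$.*

1. *For every $q\ge3$, a family with $n=2$, precision $O(\log q)$ and $\Delta\ge1/(12q)$ requires at least $q/2-1$ rounds with unrestricted menus.*
2. *For every $r\ge2$, a family with $m=2r$, $n=r+1$ and precision $O(r)$ requires at least $2^{r-1}-1$ rounds with unrestricted menus.*
3. *A family of the same size and precision as in part 2, but with $\Delta\ge1/(12r^2)$, requires at least $2^{r-1}-1$ rounds with single strategies.*

The proof is in Appendix A. By Theorem 4, menus learn every type that satisfies Assumption 3 and has the parameters of part 3 in $O(r^2)$ rounds. So the exponential advantage that Han et al. found on one instance holds for this whole class of games.

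## 6 Conclusion

Given the action-informed oracle, we determined the number of rounds needed to learn an agent's type, up to a constant factor and for every menu size. This answers two questions of Han et al. (2024). We also showed that menus can replace the oracle when the agent's actions have distinct directions, at an optimal cost of order $1/\Delta$.

Several questions remain. Our algorithms work with explicit candidate sets, which are exponentially large for types of precision $L$, and we do not claim that they run in polynomial time. Our lower bounds do not cover precisions below $4\log n+7$. It would also be interesting to extend Theorem 4 to menus of bounded size, or to agents whose actions share a direction.

## A Proof of Proposition 1

**Construction.** Take either $r=1$ and $q\ge3$, or $r\ge2$ and $q=2$. Let $0<\delta\le1/(4r^2)$. The leader's actions are the pairs $(i,a)$ with $i\in[r]$ and $a\in\{0,\dots,q-1\}$. We call the pairs with first entry $i$ the $i$-th *block*, and we write strategies as full probability vectors. Set $w_{i,a}=aq^{-i}\in[0,1)$.

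There is one type for each $\theta\in\{0,\dots,q-1\}^r$. All types share the $r$ actions
$$V_i(x)=\langle w,x\rangle+\frac1r-\sum_ax_{i,a},\qquad i\in[r].$$
Type $\theta$ also has the action
$$V_{r+1}^\theta(x)=\langle w,x\rangle+\delta-\omega,\qquad\text{where }\ \omega=\sum_i\omega_i\ \text{ and }\ \omega_i=\sum_{a\ne\theta_i}x_{i,a}.$$
Let $g=\max_{i\le r}V_i$. The shared utilities average to $\langle w,x\rangle$, so $g(x)\ge\langle w,x\rangle$. Let $x^\theta$ be the strategy that puts mass $1/r$ on each pair $(i,\theta_i)$.

**Assumption 3 holds.** Action $r+1$ wins by $\delta$ at $x^\theta$. For $r\ge2$, action $i\le r$ wins by at least $\delta$ when the mass is spread equally over the other blocks, on pairs that disagree with $\theta$. For $r=1$, action 1 wins by $1-\delta$ at any pair that disagrees with $\theta$. All utilities lie in $[-1,2]$, so $\Delta\ge\delta/3$.

No payoff column is constant, so all gradients are nonzero. Two actions have the same direction only if one column is an increasing affine image of the other. Suppose first that $r\ge2$. In column $i\le r$, every entry of block $i$ is smaller than every entry outside it, and no other column has this property. Now suppose that $r=1$. Two entries with $a\ne\theta_1$ force the affine map to be a shift by $\delta-1$, and this shift fails at $a=\theta_1$. So the directions are distinct in both cases.

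**Where the last action is played.** Suppose that $V_{r+1}^\theta(x)\ge g(x)$. Then $\omega\le\delta$, and $1/r-x_{i,\theta_i}\le\delta-\omega+\omega_i$ for every $i$. The total variation distance between $x$ and $x^\theta$ is therefore
$$\sum_i\max\{0,\,1/r-x_{i,\theta_i}\}\le r(\delta-\omega)+\omega\le r\delta. \tag{5}$$
Different points $x^\theta$ are at distance at least $1/r>2r\delta$. So the regions in which different types can play $r+1$ are disjoint. In particular, the types are pairwise inequivalent.

Let $t_\theta=\langle w,x^\theta\rangle$. For $x$ as above, (5) gives $|\langle w,x\rangle-t_\theta|\le r\delta$. Also
$$\langle w,x\rangle\le g(x)\le V_{r+1}^\theta(x)\le\langle w,x\rangle+\delta.$$
Hence both $g(x)$ and $V_{r+1}^\theta(x)$ lie in the interval
$$I_\theta=[\,t_\theta-r\delta,\ t_\theta+(r+1)\delta\,].$$

**Parts 1 and 2.** Set $\delta=q^{-r}/(4r^2)$. All payoffs are multiples of $\delta$ in $[-1,2]$, which gives the stated precision. The numbers $t_\theta=\frac1r\sum_i\theta_iq^{-i}$ are at least $q^{-r}/r=4r\delta$ apart, so the intervals $I_\theta$ are disjoint.

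If $(x,r+1)$ is an optimal answer of type $\theta$ to a menu $M$, then
$$g(x)\le\max_Mg\le V_{r+1}^\theta(x),$$
so $\max_Mg\in I_\theta$. For each menu, this can hold for at most one type. All other types answer exactly as an agent with only the shared actions would.

Run a deterministic algorithm against that reference agent for at most $R$ rounds. All but at most $R$ types produce the same transcript, so an $R$-round algorithm is correct on at most $R+1$ of the $q^r$ types. Averaging over its randomness gives $R\ge q^r/2-1$. Part 1 is the case $r=1$, and part 2 is the case $q=2$.

**Part 3.** Set $q=2$ and $\delta=1/(4r^2)$. The precision is still $O(r)$, and $\Delta\ge1/(12r^2)$. The regions of action $r+1$ are disjoint, so at any single strategy at most one type departs from the reference agent. The same argument gives $R\ge2^{r-1}-1$. ∎
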